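# Finite Memory Machines with Two Feedback Taps Are Hard to Learn from Uniformly Random Strings, Assuming Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite memory machine (FMM) computes each output from a window of its past inputs and outputs. Giles, Horne and Lin trained recurrent networks to emulate large FMMs, and suggested that loading the logic is the main obstacle to learning FMMs in general. We show that feedback is an obstacle even when the logic is a lookup table and the training strings are uniformly random. Each string is labeled by its last output only.

Machines with one feedback tap can be learned in polynomial time under every distribution. Our negative results assume that learning parity with noise (LPN) is hard in dimension $\kappa$ at noise rate $\Theta(1/\log^2\kappa)$. Then machines with at most $N$ states and two taps, at delays $1$ and $(\log\log N)^{O(1)}$, cannot be predicted with constant advantage in polynomial time from uniformly random strings of polynomial length. Any fixed pair of delays not in the ratio $1:2$ suffices if the logic may vary with time, or if some input positions are fixed to form time stamps. In the last case the machines can have minimal order. These results rest on a weak pseudorandom function, proved secure from the same assumption, that is computed by a read-once branching program of width five.

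## 1 Introduction

### 1.1 Background

Giles, Horne and Lin (1994) studied recurrent networks whose only feedback comes from the output. Trained on randomly chosen strings, these networks learned FMMs with hundreds of states. The targets had minimal order, small depth and simple logic. The authors speculated that the greatest barrier to going further is the loading problem, that is, fitting the logic function.

We remove that barrier by storing the logic as a table and allowing time polynomial in its size. If all intermediate outputs are supplied, as in teacher forcing, the table can be filled in directly. We ask what happens when only the last output is supplied. Joshi et al. (2025) study the same distinction for autoregressive models.

The answer depends on the number of output taps that the logic reads. One tap is always tractable. Under the LPN assumption, two taps can hide a pseudorandom function, even on uniformly random strings.

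### 1.2 Earlier Work on Learning from Random Strings

Automata are cryptographically hard to learn under specially chosen distributions (Kearns and Valiant, 1994). Pitt (1989) asked about the uniform distribution. Daniely and Vardi (2021) proved hardness there, assuming local pseudorandom generators of arbitrary polynomial stretch. The number of states their automata use at each position is not bounded by an absolute constant. In the other direction, random automata can be learned in polynomial time (Cheng, 2026).

For branching programs, width three is as hard as DNF in the distribution-free model (Ergün et al., 1995), while strict width two is learnable (Bshouty et al., 1998). Candidate weak pseudorandom functions of small width are known, but their security rests on assumptions introduced for the purpose (Boneh et al., 2018; Boyle et al., 2020). We know of no earlier proof from a standard assumption that read-once programs of constant width are hard to learn under the uniform distribution.

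Our construction uses two earlier ideas. Conjunctions of geometrically varying density appear in Boyle et al. (2020). Using one instance of a noisy problem to supply the noise for the next appears in Kim (2020) and Ding et al. (2025). The new step is a noise generator that needs just one bit from the preceding instance, and usually ignores it. The recursion therefore needs no stack, and the memory stays constant.

## 2 Properties of Finite Memory Machines

### 2.1 Feedback Taps

All symbols are bits, and sums of bits are taken modulo 2.

**Definition 1** A machine with *input order* $n$ and *feedback taps* $J\subseteq\{1,\dots,m\}$ computes

$$y(k)=f\big(u(k),u(k-1),\dots,u(k-n);\ (y(k-j))_{j\in J}\big).$$

Inputs and outputs at times $k\le0$ are zero. The *label* of a string $u(1)\cdots u(T)$ is $y(T)$. The machine is *clocked* if $f$ may also depend on $k$. □

Unless it is called clocked, a machine is time-invariant. It then has at most $N=2^{n+m}$ states.

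### 2.2 Machines of Minimal Order

Call $u(k-1),\dots,u(k-n+1)$ and $y(k-1),\dots,y(k-m+1)$ the *inner taps*. A machine is *group linked* if, for every value of the inner taps, the map

$$\big(u(k-n),\,y(k-m)\big)\longmapsto\big(\text{output when }u(k)=0,\ \text{output when }u(k)=1\big)$$

is a bijection of $\{0,1\}^2$. Giles et al. (1994, Theorem 1) prove that such a machine is minimal, with all $2^{n+m}$ states reachable and distinguishable. Both of their experimental targets are group linked.

### 2.3 Prediction and Noisy Parity

**Definition 2** For each $\kappa$, consider a randomly chosen machine and a distribution on strings, with $N$ and the string lengths bounded by a polynomial in $\kappa$. The machine is *unpredictable* if every probabilistic polynomial-time algorithm, given polynomially many labeled strings and one fresh string, finds the fresh label with probability at most $1/2+o(1)$. □

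This rules out polynomial-time PAC learning to error $1/2-\gamma$ for any fixed $\gamma>0$, whatever form the hypothesis takes.

Throughout, let

$$\lambda=\lceil\log_2\kappa\rceil^2,\qquad \eta=\frac1{4\lambda}.$$

Note that $2^{-\lambda}$ is *negligible*, meaning smaller than every inverse polynomial in $\kappa$.

**Assumption (LPN)** Let $s\in\{0,1\}^\kappa$ be uniform. Polynomially many independent samples $(x,\langle x,s\rangle+e)$, with $x$ uniform and $\Pr[e=1]=\eta$, cannot be distinguished from uniform samples in probabilistic polynomial time with more than negligible advantage. □

This is the decision form of LPN (Blum et al., 1993). Noise can always be added to samples, so the assumption follows from hardness at any lower rate. In particular, it follows from hardness at the rate $\Theta(\kappa^{-1/2})$ used for public-key encryption (Alekhnovich, 2003).

## 3 A Pseudorandom Function with Five States

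A *block* is a string $v=(x,t)$ with $x\in\{0,1\}^\kappa$ and $t\in\{0,1\}$. For a secret $s\in\{0,1\}^\kappa$, write $s[v]=\langle x,s\rangle+t$. If $v$ is uniform, then so is $s[v]$, for every $s$.

A *level* has independent uniform secrets $s_0,s_2,s_3,\dots,s_\lambda$. Its input $V$ consists of blocks $v_{j,1},\dots,v_{j,j}$ for $j=\lambda,\dots,2$, followed by a block $v_0$. Define the *terms*

$$D_j=\bigwedge_{i=1}^{j}\big(s_j[v_{j,i}]=0\big),\qquad 2\le j\le\lambda .$$

Given an incoming bit $W$, the level outputs

$$G(V,W)=s_0[v_0]+\big(W\wedge(D_\lambda\vee\dots\vee D_2)\big). \tag{1}$$

Chain $\lambda$ levels, with independent secrets and disjoint inputs:

$$W_0=0,\qquad W_r=G_r(V_r,W_{r-1}),\qquad F(V_1,\dots,V_\lambda)=W_\lambda. \tag{2}$$

The collection of all the secrets is the *key*.

Three one-bit cells $M,P,A$, initially zero, suffice to compute $F$. Each level receives $W$ in $M$ and runs the following program.

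```
for j = λ down to 2:
    for i = 1 to j:
        P ← P + M·s_j[v_{j,i}]        (one input bit at a time)
        M ← M ∧ ¬P
    A ← A ∨ M;   M ← P;   P ← 0
M ← A;   A ← 0
M ← M + s_0[v_0]                      (one input bit at a time)
```

At the start of each term, $(M,P,A)$ has one of three values:

- $000$, if $W=0$;
- $100$, if $W=1$ and no earlier term was true;
- $001$, if $W=1$ and an earlier term was true.

A term leaves $000$ and $001$ unchanged. From $100$, a failed test leads to $010$, which persists until the end of the term and then returns to $100$. If all tests pass, the term ends in $001$. The level therefore leaves (1) in $M$, with $P=A=0$.

Between input bits, only the values $000,100,110,010,001$ occur. So $F$ is computed by a read-once branching program of width five and length $O(\kappa\lambda^3)$, which reads its input from left to right.

**Theorem 1** Assume LPN. For a random key, polynomially many pairs $(v,F(v))$ with $v$ uniform are computationally indistinguishable from pairs $(v,b)$ with $b$ an independent uniform bit. Hence read-once branching programs of width five, with known variable order, cannot be weakly learned in polynomial time under the uniform distribution. □

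The proof has two parts. First, a level whose incoming bit is truly random has a pseudorandom output. To see this, we add noise of rate $2^{-\lambda}$ to the disjunction in (1), too little to be noticed. That noise hides the rarest term, which then serves as further noise and hides the next rarest. Eventually the whole disjunction looks like noise, and (1) is an LPN sample.

Second, each level ignores its incoming bit at least half of the time. It therefore makes no visible difference that $W_0$ is a constant rather than a random bit. The details are in the Appendix.

## 4 Learning Finite Memory Machines

### 4.1 One Feedback Tap

Say that the logic has *dimension* $D$ if $f=\sum_{i=1}^D\theta_i\phi_i$, where the $\phi_i$ are known, efficiently computable functions and $\theta\in\{0,1\}^D$ is unknown. With one tap, an arbitrary table has dimension $2^{n+2}$. Polynomials of fixed degree $g$ have dimension $O(n^g)$.

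**Theorem 2** Machines with one feedback tap, at a known delay, and logic of dimension $D$ can be learned online from labels alone with at most $(D+1)^2$ mistakes. The bound holds for strings of any length, and for clocked machines. Each string of length $T$ takes time polynomial in $D$ and $T$. □

An efficient learner with a polynomial mistake bound yields an efficient PAC learner for every distribution (Littlestone, 1989). For tables, PAC learnability also follows from Bshouty et al. (1998), and the method is related to the decision-list algorithms in Gavaldà and Thérien (2009). We include a short proof because it supplies the other side of the boundary, with a bound independent of string length.

### 4.2 Two Taps and Uniformly Random Strings

**Theorem 3** Assume LPN. There are $n=\Theta(\log\kappa)$, $m=(\log\log\kappa)^{O(1)}$, a polynomial $T_0(\kappa)$, and a distribution on time-invariant machines with input order $n$ and taps $\{1,m\}$, such that the following holds. For every polynomially bounded $T\ge T_0$, the machine is unpredictable on uniformly random strings of length $T$. If $T\ge2T_0$, it is also unpredictable on strings drawn uniformly from all those of length at most $T$. □

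These machines have polynomially many states. Theorem 3 therefore also gives a negative answer to Pitt's question from LPN, in place of local pseudorandom generators.

### 4.3 Two Taps at Fixed Delays

The delay $m$ grows in Theorem 3 because the machine must keep its own place in the program. If timing is supplied, fixed delays suffice.

**Theorem 4** Assume LPN, and fix $1\le a<m$ with $m\ne2a$.

(i) There is a distribution on clocked machines $y(k)=f_k\big(u(k),y(k-a),y(k-m)\big)$ that is unpredictable on uniformly random strings of length $O(\kappa\log^6\kappa)$.

(ii) There is a distribution on time-invariant group linked machines, with input order $O(\log\kappa)$ and taps $\{a,m\}$, that is unpredictable on strings of polynomial length in which certain known positions are fixed and all others are uniform. □

### 4.4 Discussion of the Results

The first target of Giles et al. (1994) reads only the tap $y(k-4)$, so it belongs to a class covered by Theorem 2. The second reads $y(k-1)$ and $y(k-4)$, a pair covered by Theorem 4. Our hardness results concern classes of machines and do not say that this particular target is hard.

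Nor do they conflict with the identification theorem of that paper, which assumes the complete set of strings up to one more than the depth. A sample of long random strings does not supply the labels of their prefixes.

## 5 Conclusions

Under the LPN assumption, easy loading does not make FMMs easy to learn from final labels. One feedback tap permits efficient learning under every distribution. Two taps can defeat every efficient learner on uniformly random strings. The source of the difficulty is a computation with only five states at each position.

Three questions remain open here. Our program needs three cells, so it does not cover the tap pair $\{a,2a\}$. We have not proved hardness on fully uniform strings for time-invariant machines with fixed delays, or for group linked machines. Finally, our proof needs a noise rate that tends to zero, and we do not know whether constant-rate LPN suffices.

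## Appendix: Proofs of the Theorems

All reductions run in polynomial time. They sample the required probabilities and invertible matrices to within exponentially small error, which we suppress.

### Correlating the Noise in a Batch

For a tuple of $j$ blocks and a secret $s$, call $\sigma=(s[v_1],\dots,s[v_j])$ the *syndrome*. Let $\mathcal B_s(j,p)$ be the following distribution on tuples. The vectors $x_1,\dots,x_j$ are uniform. Independently of them, $\sigma$ is zero with probability $p$, and otherwise uniform among the nonzero vectors.

The next lemma produces this distribution by taking linear combinations of samples. See Golowich et al. (2024) for other reductions to LPN with dependent noise.

**Lemma 1** Let $2\le j\le\lambda$ and $2^{-j-1}\le p\le3/4$. There is an efficient randomized map, independent of $s$, that takes $j$ LPN samples to $\mathcal B_s(j,p)$ and takes $j$ uniform samples to a uniform tuple. □

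**Proof:** Write the samples as $(X,\,Xs+e)$, where $X$ has $j$ rows. Multiply both parts by a uniformly random invertible $j\times j$ matrix $U$, and discard $U$. The new matrix $UX$ is uniform and independent of $(U,e)$.

The new syndrome is $Ue$. It is zero with probability

$$\alpha=(1-\eta)^j\ge1-\eta\lambda=3/4,$$

and is otherwise uniform among the nonzero vectors.

Now, with probability $\theta$, add a uniform nonzero vector to the last column. By symmetry, the nonzero syndromes remain equally likely. As $\theta$ runs from $0$ to $1$, the probability of a zero syndrome runs from $\alpha$ to

$$\frac{1-\alpha}{2^j-1}\le2^{-j-1}.$$

Choose $\theta$ so that this probability is $p$. Both operations preserve the uniform distribution.

Q.E.D.

### A Level with a Random Incoming Bit

Define

$$\rho_\lambda=2^{-\lambda},\qquad \rho_{j-1}=\rho_j+(1-\rho_j)2^{-j}\quad(2\le j\le\lambda).$$

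Thus $\rho_{j-1}$ is the probability of a union of independent events whose probabilities sum to $S=2^{1-j}$. It lies between $S-S^2/2$ and $S$. For $j\ge2$ this gives

$$\tfrac32\,2^{-j}\le\rho_{j-1}\le2^{1-j}. \tag{3}$$

**Lemma 2** Assume LPN. Draw the secrets of one level at random. Then polynomially many pairs $(V,G(V,W))$, each with a fresh uniform $V$ and a fresh hidden uniform bit $W$, are indistinguishable from pairs with independent uniform labels. □

**Proof:** Suppose there are $Q$ pairs. For $1\le j\le\lambda$, let $H_j$ be the experiment in which $V$ is uniform and the label is

$$s_0[v_0]+\big(W\wedge(E\vee D_j\vee\dots\vee D_2)\big).$$

Here $E$ is a fresh hidden bit that equals 1 with probability $\rho_j$. In $H_1$ there are no terms. The real experiment is within statistical distance $Q2^{-\lambda}$ of $H_\lambda$.

*From $H_j$ to $H_{j-1}$.* Put $\xi=W\wedge(E\vee D_j)$ and $\rho'=\rho_{j-1}$. Then $\Pr[\xi=1]=\rho'/2$. The event $D_j=1$ has probability $2^{-j}$, and on this event $\xi$ is a uniform bit.

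The law of $\xi$ depends on the blocks of term $j$ only through whether their syndrome is zero. Conditioned on $\xi$, these blocks therefore have distribution $\mathcal B_{s_j}(j,p_\xi)$, where

$$p_1=\frac{2^{-j}}{\rho'},\qquad p_0=\frac{2^{-j}}{2-\rho'}.$$

By (3), we have $2^{-j}\le p_1\le2/3$ and $2^{-j-1}\le p_0\le2^{-j}$. Lemma 1 applies to both values.

Given challenge samples, a reduction chooses all secrets other than $s_j$. It produces each pair as follows.

1. Draw $\xi$, equal to 1 with probability $\rho'/2$.
2. Produce the blocks of term $j$ from $j$ fresh challenge samples, using Lemma 1 with $p=p_\xi$.
3. Draw all other blocks uniformly.
4. If one of $D_{j-1},\dots,D_2$ is true, use $s_0[v_0]$ plus a fresh uniform bit as the label. Otherwise use $s_0[v_0]+\xi$.

If the challenge consists of LPN samples with secret $s_j$, the result is $H_j$. If the challenge is uniform, the blocks of term $j$ are uniform and independent of $\xi$. Since $\xi$ has the law of $W\wedge E'$ with $\Pr[E'=1]=\rho_{j-1}$, the result is then $H_{j-1}$.

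*From $H_1$ to uniform labels.* In $H_1$ the label is $\langle x_0,s_0\rangle+t_0$ plus independent noise of rate $\rho_1/2$. By (3), this rate lies in $[3/16,1/4]$, so it is at least $\eta$. Given a challenge sample, add noise so that rate $\eta$ becomes $\rho_1/2$, add a uniform $t_0$, and draw the other blocks uniformly. LPN samples give $H_1$, and uniform samples give uniform labels.

There are $\lambda$ computational steps, each using at most $\lambda Q$ samples. A distinguisher with advantage $\varepsilon$ therefore yields an LPN distinguisher with advantage at least $(\varepsilon-Q2^{-\lambda})/\lambda$, by choosing a step at random.

Q.E.D.

### A Proof that the Chain Is Pseudorandom

**Proof of Theorem 1:** For $0\le r\le\lambda$, let $K_r$ be the experiment in which, for each of the $Q$ inputs, $W_r$ is replaced by a fresh uniform bit and the later levels are computed by (2). In $K_\lambda$ the labels are uniform.

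For every key, the disjunction in a level is true with probability at most $\sum_{j\ge2}2^{-j}\le1/2$. These events are independent across levels. Changing $W_0$ can affect $W_\lambda$ only if all $\lambda$ disjunctions are true. So the real experiment is within statistical distance $Q2^{-\lambda}$ of $K_0$.

A challenge for Lemma 2 can be placed at level $r$. Draw the inputs of all other levels and the secrets of the later levels, and use each challenge label as $W_r$. The two cases of the challenge give $K_{r-1}$ and $K_r$.

Altogether, a distinguisher with advantage $\varepsilon$ yields an LPN distinguisher with advantage at least

$$\frac{\varepsilon-(\lambda+1)Q2^{-\lambda}}{\lambda^2}.$$

Hence $\varepsilon$ is negligible. A weak learner would give a distinguisher, by training on some pairs and testing on another.

Q.E.D.

### The Learner for One Tap

**Proof of Theorem 2:** Let the delay be $m$. For a string of length $T$, let $k_1<\dots<k_r=T$ be the positive times up to $T$ that are congruent to $T$ modulo $m$. Every function of one bit is affine, so

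$$y(k_i)=\alpha_i+\beta_i\,y(k_{i-1}).$$

Here $\alpha_i$ and $\beta_i$ are linear forms in $\theta$ that can be computed from the string. We take $\beta_1=0$, since the initial outputs are zero.

For $i=r,r-1,\dots,1$ and $b=0,1$, list the polynomials

$$p_{i,b}=(1+\beta_i)(1+b+\alpha_i+\dots+\alpha_r).$$

At the true parameter, let $i$ be the largest index with $\beta_i=0$. The label is then $\alpha_i+\dots+\alpha_r$. Consequently, some listed polynomial is nonzero at the true parameter, and the first such polynomial has $b$ equal to the label.

The learner keeps a linear space $Z$ of multilinear polynomials of degree at most two, all known to vanish at the true parameter. Initially $Z=\{0\}$. It predicts the bit $b$ of the first listed polynomial outside $Z$.

If the prediction is wrong, that polynomial must vanish at the true parameter, because all earlier ones do. The learner adds it to $Z$. Each mistake raises the dimension of $Z$, which cannot exceed $1+D+\binom D2\le(D+1)^2$. Membership in $Z$ is tested by Gaussian elimination.

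Q.E.D.

### Computing with Two Taps

Regard the last $m$ outputs as $m$ cells, with cell $c$ rewritten at times congruent to $c$ modulo $m$. The rule $y(k)=y(k-m)$ is *idle*: it leaves the cells unchanged.

With taps $\{a,m\}$, one round of $m$ steps can replace a chosen cell $c$ by any function of cells $c$ and $c-a$, while idling at all other steps. Call this a *basic operation*. The cells $0,a,2a,\dots$ form a cycle $C$ of length $m/\gcd(a,m)$.

An *instruction* replaces one cell of $C$ by a function $\phi$ of itself and any other cell of $C$.

**Lemma 3** An instruction can be carried out by $O(m^2)$ basic operations, only one of which depends on $\phi$. □

**Proof:** Let $T_{ij}$ add cell $j$ to cell $i$. For distinct $i,j,l$, the sequence $T_{ij},T_{jl},T_{ij},T_{jl}$ has the effect of $T_{il}$. This is the commutator identity familiar from Ben-Or and Cleve (1992).

Repeatedly halving the distance along $C$ expresses every $T_{ij}$ by $O(m^2)$ basic operations. Three such additions swap two cells. Swap the operand into the position that the target cell reads, apply $\phi$, and swap back.

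Q.E.D.

### Machines with Fixed Delays

**Proof of Theorem 4:** Since $m\ne2a$, the cycle $C$ has at least three cells. By Lemma 3, the program of Section 3 becomes a sequence of $O(\kappa\lambda^3)$ basic operations. Their number and timing do not depend on the key.

(i) An instruction that needs an input bit uses $u(k)$ at the step where $\phi$ is applied. End the string at a step that copies cell $M$ after the program has finished. The label is $F$ applied to a fixed set of distinct input positions. Theorem 1 gives unpredictability.

(ii) Build the input from *records* of length $B$. Record $i$ consists of:

- the prefix $110$;
- a uniform data bit, followed by $0$;
- the binary digits of $i$, in a fixed width, each followed by $0$;
- padding zeros.

Choose $B=O(\log\kappa)$ to be a multiple of $m$ with $B\ge m+6$. Put $n=2B+2$.

The pattern $11$ occurs only at the start of a record. Once one record is complete, the inner input taps contain the last complete record. They therefore determine $k$ and that record's data bit. Before then, $k$ is determined by the position of the first 1, or by its absence.

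Perform the $i$th basic operation during record $i+1$, at an offset of at least 7 that has the right residue modulo $m$. Use the data bit of record $i$ if an input is needed. Idle at all other times, and end the string as in (i). The label is $F$ applied to a fixed set of data bits.

It remains to make the logic group linked. Fix values of the inner taps whose input part occurs in these strings. The prescribed output is a function $h$ of $y=y(k-m)$. Write $c=u(k-n)$.

Data bits occur at offset 4. Hence $u(k)$ has a known value $e$ unless $k\equiv4\pmod B$, and $c$ has a known value $c_0$ unless $k\equiv6\pmod B$. At these two offsets $h$ is the identity. Define the outputs as follows.

- If $k\equiv4$, output $y$ on input 0 and $y+c+c_0$ on input 1.
- If $k\not\equiv4$ and $h$ is not constant, output $h(y)$ on input $e$ and $c$ on input $1+e$.
- If $h$ is the constant $\gamma$, then $e$ and $c_0$ are both known. Output $\gamma+c+c_0$ on input $e$ and $y$ on input $1+e$.

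Each rule is a bijection in $(c,y)$, and agrees with $h$ on our strings. For all other values of the inner taps, use the pair $(y,y+c)$. The resulting machine is group linked and reads only the taps $\{a,m\}$. Theorem 1 again gives unpredictability.

Q.E.D.

### Machines Driven by Uniformly Random Strings

**Proof of Theorem 3:** The machine must run the program without time stamps. Its final output must also reveal nothing about the key beyond the value of $F$. We first describe a controller driven by random letters, and then implement it with two taps.

*The controller.* Number the $R=O(\lambda^3)$ input blocks of $F$. Block $r$ has a coefficient vector $w_r=(s,1)$, where $s$ is its secret. For each input bit 1 with coefficient 1, the program applies an involution $I_r$, either $P\leftarrow P+M$ or $M\leftarrow M+1$. It then runs some closing instructions that do not depend on the key.

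Give each block $\lambda$ consecutive *stages*. A *letter* is a triple $(\tau,i,c)$. The field $\tau$ has just enough bits to name every stage, $i$ has just enough bits to name $0,\dots,\kappa+1$, and $c$ is one bit. The length of a letter is $q=\Theta(\log\kappa)$.

The controller holds the current stage and the cells $M,P,A$. A letter is *live* if $\tau$ is the current stage. On a live letter in block $r$, the controller acts as follows.

- If $1\le i\le\kappa+1$, it applies $I_r$ when $c\,w_{r,i}=1$.
- If $i=0$, it advances the stage. If the block has now ended, it runs the closing instructions.

All other letters are ignored. After the last stage the controller halts with result $M$.

Let $v_{r,i}$ be the sum of the bits $c$ over the live letters with index $i$ in block $r$. Since $I_r$ is an involution, the result is $F(v)$. The progress of the stages depends neither on the key nor on the bits $c$.

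*Storing the controller.* Its configuration takes $O(\log\log\kappa)$ bits. Encode it as $110$, followed by these bits each followed by $0$, and pad with zeros to an even length $p=O(\log\log\kappa)$. Read cyclically, this word contains $11$ exactly once. It can therefore be decoded from any rotation.

The zero word also stands for the initial configuration. The two alternating words of length $p$ stand for a halted controller.

Between updates, the last $m$ outputs consist of $m/p$ copies of a word of length $p$. Idle steps only rotate this word, so its meaning survives a wait of any length.

*An update.* For a given letter, an update performs the following steps.

1. Add the first copy to all the others, turning them into zero scratch cells.
2. Decode the word, and compute a flag that equals 1 exactly when the controller has not halted and the letter is live.
3. Write the product of this flag and $c\,w_{r,i}$ into a scratch cell. Here $r$ is the block of stage $\tau$. Use 0 for the coefficient if $\tau$ or $i$ does not name one.
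4. Compute the new word. On halting, use the alternating word whose first bit is the result. If the controller had already halted, keep the old word.
5. Overwrite the first copy, clear the scratch cells, and restore the other copies.

These steps require circuits of size $p^{O(1)}$. Choose $m=p^{O(1)}$ to be a multiple of $p$ with enough scratch cells. By Lemma 3 with $a=1$, and by padding, every update takes the same number $L=m^{O(1)}=o(\log\kappa)$ of steps, where $L$ is a multiple of $m$.

Only one basic operation in an update depends on the key, namely the multiplication in step 3. After halting, the flag is zero, so this operation has the same effect for every key. All outputs after the halting update can therefore be computed from the result and the input string, without the key. Outside updates these outputs alternate, and each equals the result plus a known bit.

*Finding letters in the input.* Put $\ell=q+L+1$. A *frame* is an occurrence of $0^\ell\,1\,z\,1$, where $z$ is a letter. During the $L$ steps after a frame, the machine performs the update for $z$, numbering the cells from the end of the frame. At all other times it idles.

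Two occurrences of $0^\ell1$ end at least $\ell+1$ steps apart, so updates never overlap. An input order of $n=\ell+q+2+L$ lets the logic see the frame throughout the update. This defines a time-invariant machine with taps $\{1,m\}$ and $n=\Theta(\log\kappa)$.

The letter of a frame lies between two ones and is shorter than $\ell$. None of its bits can belong to an occurrence of $0^\ell1$, whatever their values, or be the last bit of another frame. Changing these bits therefore preserves the set of frames. In a uniform string, conditioned on the frame positions and all bits outside their letters, the letters are independent and uniform.

*Almost every string is good.* Call a string *good* if the halting update is completed and, in every block, every index $1,\dots,\kappa+1$ occurs in a live letter.

In each stage, a given index occurs before index 0 with probability $1/2$. The probability that a completed block misses some index is therefore at most $R(\kappa+1)2^{-\lambda}$.

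To bound the running time, put $g=\ell+q+2$, and allot to each stage in turn $\kappa2^g$ disjoint stretches of $g$ input bits. Each stretch is a frame that names this stage and has index 0 with probability at least $2^{-g}$. Except with probability $R\lambda e^{-\kappa}$, every stage has such a frame in its allotment, and the controller halts by the end of the last allotment.

Thus, for $T_0=R\lambda\kappa g2^g+L$, a string of length at least $T_0$ is good except with negligible probability. Since $g=O(\log\kappa)$, the bound $T_0$ is polynomial.

*The reduction.* Given a challenge pair $(v,b)$ from Theorem 1, draw a uniform string, and abort if it is not good. For each block $r$ and index $i$, adjust the bit $c$ in the last live letter with that index so that the corresponding sum equals $v_{r,i}$. Because $v$ is uniform, the adjusted string is uniform among good strings. Compute its label from the halting update onward, taking $b$ as the controller's result. This does not require the key.

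If $b=F(v)$, the labeled strings are within negligible statistical distance of those of the machine.

Suppose instead that the bits $b$ are uniform. Unless a string ends during an update, its label is $b$ plus a known bit, and is independent of everything that the predictor sees. A string ends during an update with probability at most $L2^{-\ell}=o(1)$. In this case, then, every predictor succeeds with probability at most $1/2+o(1)$. By Theorem 1, the same bound holds for efficient predictors on the real machine.

Finally, a string drawn uniformly from those of length at most $T$, where $T\ge2T_0$, has length at least $T_0$ except with negligible probability. The reduction applies separately to each length.

Q.E.D.
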